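# On the Pseudocodeword Redundancy of Codes of Fixed Minimum Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $D$, we ask how many parity checks a binary linear $[n,n-r,D]$ code may need before its minimum pseudoweight equals $D$. On the AWGNC, $\max\{r,O(\log n)\}$ rows always suffice if $D\le7$. If $D=8$, then $O(n)$ rows always suffice, and some codes with $r=O(\log n)$ need $\Omega(n/\log^3 n)$ rows. For each $D\ge9$ there are codes for which no matrix suffices. The worst case is therefore linear in $r$, exponential in $r$, or infinite. The BSC pseudoweight and the max-fractional weight have the same three regimes, with the exponential one at $D\in\{4,5\}$ and at $D=3$, respectively. We also show that both binary Golay codes have finite AWGNC pseudoredundancy, which answers a question of Zumbrägel, Flanagan and Skachek.

## I. Introduction

Under linear-programming decoding, the role of the minimum distance of a code is taken by the minimum pseudoweight of its parity-check matrix [4], [5]. This quantity is at most the minimum distance $D$, and it cannot decrease when redundant rows are added. The *pseudocodeword redundancy*, or *pseudoredundancy*, $\rho(\mathcal C)$ is the least number of rows for which the two are equal. It depends on the channel, and it may be infinite.

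On the erasure channel, $\rho(\mathcal C)$ is the stopping redundancy of Schwartz and Vardy [6]. It is always finite, and for fixed $D$ it is linear in the redundancy $r=n-k$ of the code [7], [8]. Kelley and Sridhara [9] began the study of the binary symmetric channel (BSC).

Zumbrägel, Flanagan and Skachek [1], [3] treated the BSC, the additive white Gaussian noise channel (AWGNC) and the max-fractional weight. They showed that $\rho(\mathcal C)$ is infinite for most codes of a given rate. They also proved that $\rho(\mathcal C)=r$ if $D\le2$, and that the $2^r-1$ nonzero dual codewords suffice if $D=3$. For the Golay codes they showed that the BSC pseudoredundancy is infinite, and they left the AWGNC case open. Further work concerns short codes [2], special code constructions [3], [10], and particular matrices; for example, two matrices of the extended Golay code were found to have minimum AWGNC pseudoweights $3$ and $3.6$ [11]. None of these papers gives an AWGNC upper bound for all codes of a given distance $D\ge4$.

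In this work we determine how far the result for $D\le3$ extends, and how many rows are needed. Table I summarises the answer. We call the distances in its middle row *critical*.

**Table I.** Pseudoredundancy of binary linear codes of fixed minimum distance.

| | AWGNC | BSC | max-frac |
|---|---|---|---|
| $\rho\le\max\{r,O(\log n)\}$ for all codes | $D\le7$ | $D\le3$ | $D\le2$ |
| $\rho=O(n\log n)$ for all codes; $\rho=\Omega(n/\log^3n)$ for some codes with $r=O(\log n)$ | $D=8$ | $D=4,5$ | $D=3$ |
| $\rho=\infty$ for some codes | $D\ge9$ | $D\ge6$ | $D\ge4$ |

Our main result is the pair of bounds at the critical distances. For $D=8$ on the AWGNC and $D=5$ on the BSC, we improve the upper bound to $O(n)$. The cases $D\le2$ are from [1], and the last row is obtained from the pseudocodewords introduced there.

We also bound the AWGNC pseudoredundancies of the Golay codes by $506$ and $759$. Finally, we extend two computer observations of [1], [2] to all lengths. Every parity-check matrix of a code with $D\ge3$ has minimum AWGNC pseudoweight at least $3$, and the Hamming code of redundancy $r\ge3$ has max-fractional pseudoredundancy exactly $2^r-1$.

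## II. General Settings

Throughout, $\mathcal C$ is a binary linear $[n,k,D]$ code with $k\ge1$ and $r=n-k$. Logarithms are to base $2$, and implied constants depend only on $D$.

A parity-check matrix $H$ of $\mathcal C$ is any matrix whose rows span $\mathcal C^\perp$. A *pseudocodeword* of $H$ is a nonnegative vector $x\in\mathbb R^n$ such that
$$
x_\ell\le\sum_{i\ne\ell}h_ix_i\qquad\text{for every row }h\text{ and every }\ell\text{ with }h_\ell=1. \tag{1}
$$

We call $x$ *sorted* if the coordinates have been labelled so that $x_1\ge\dots\ge x_n$. For a sorted nonzero $x$, put
$$
S=\sum_ix_i,\qquad Q=\sum_ix_i^2,\qquad T_j=\sum_{i>j}x_i .
$$
Let $\Phi$ be the piecewise linear function on $[0,n]$ that interpolates the values $\Phi(j)=x_1+\dots+x_j$. As in [1], the three pseudoweights are
$$
\mathsf w_{\rm AWGNC}(x)=\frac{S^2}{Q},\qquad 
\mathsf w_{\rm BSC}(x)=2\Phi^{-1}(S/2),\qquad 
\mathsf w_{\text{max-frac}}(x)=\frac S{x_1}.
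$$
We have $\mathsf w_{\rm BSC}(x)\ge t$ if and only if $\Phi(t/2)\le S/2$. For $t=3,4,5$ this condition reads, respectively,
$$
x_1\le T_2,\qquad x_1+x_2\le T_2,\qquad x_1+x_2\le T_3. \tag{2}
$$

For each pseudoweight, $\mathsf w^{\min}(H)$ is the minimum over the nonzero pseudocodewords. Codewords are pseudocodewords, so $\mathsf w^{\min}(H)\le D$. The pseudoredundancy $\rho(\mathcal C)$ is the least number of rows of a parity-check matrix with $\mathsf w^{\min}(H)=D$, or $\infty$ if there is no such matrix.

We use the following standard fact [12]. If a set of coordinates contains the support of no nonzero codeword, then a uniformly random $h\in\mathcal C^\perp$ has independent uniform bits on that set. In particular, any $D-1$ bits of $h$ are independent and uniform.

A *tuple* $\sigma=(i_1,\dots,i_s)$ always consists of distinct coordinates. A word $h$ *isolates* $\sigma$ if $h_{i_1}=1$ and $h_{i_2}=\dots=h_{i_s}=0$.

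## III. Basic Inequalities

The first lemma accounts for the special role of distance eight.

**Lemma III.1.** *Let $x$ be nonnegative, nonzero and sorted, and let $t>0$. Suppose that for some $y\in[0,x_1]$,*
$$
\sum_i\min\{x_i,y\}\ \ge\ ty+\frac t4\,(x_1-y).
$$
*Then $\mathsf w_{\rm AWGNC}(x)\ge t$.*

*Proof.* Write $x_i=a_i+b_i$ with $a_i=\min\{x_i,y\}$, and put
$$
u=x_1-y,\qquad E=\sum_ia_i-ty,\qquad U=\sum_ib_i .
$$
The hypothesis says that $4E\ge tu\ge0$. Since $a_i^2\le ya_i$, $a_ib_i=yb_i$ and $b_i^2\le ub_i$, we have
$$
Q\le ty^2+yE+2yU+uU .
$$
As $S=ty+E+U$, it follows that
$$
S^2-tQ\ \ge\ tyE+(E+U)^2-tuU\ \ge\ tyE+(E-U)^2\ \ge\ 0. \qquad\blacksquare
$$

**Definition III.1.** Let $D\ge3$. A parity-check matrix of $\mathcal C$ is *halving* if, for every tuple $\sigma$ of length $D-2$ and all nonnegative numbers $(z_i)_{i\notin\sigma}$, some row $h$ isolates $\sigma$ and satisfies
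$$
\sum_{i\notin\sigma}h_iz_i\le\frac12\sum_{i\notin\sigma}z_i. \tag{3}
$$

By averaging, it suffices to give, for each $\sigma$, a probability distribution on the rows isolating $\sigma$ under which $\Pr[h_i=1]\le1/2$ for all $i\notin\sigma$. In particular, the matrix of all nonzero dual codewords is halving.

**Lemma III.2.** *If $D\ge3$ and $H$ is halving, then*
$$
\mathsf w^{\min}_{\rm AWGNC}(H)\ge\min\{D,8\},\qquad
\mathsf w^{\min}_{\rm BSC}(H)\ge\min\{D,5\},\qquad
\mathsf w^{\min}_{\text{max-frac}}(H)\ge3 .
$$

*Proof.* Let $x$ be a sorted nonzero pseudocodeword. Apply (1) and (3) with $\sigma=(1,\dots,D-2)$ and $z_i=x_i$. This gives
$$
2x_1\le T_{D-2}\le T_{t-2}\qquad(3\le t\le D).
$$
The case $t=3$ yields $S\ge3x_1$ and $T_2\ge x_1$. The cases $t=4$ and $t=5$, when they occur, yield the other two conditions in (2).

For the AWGNC, take $t=\min\{D,8\}$ and $y=x_{t-2}$. Then
$$
\sum_i\min\{x_i,y\}=(t-2)y+T_{t-2}\ge ty+2(x_1-y).
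$$
Lemma III.1 applies because $t/4\le2$. $\blacksquare$

To reach AWGNC pseudoweight $3$, no condition on the matrix is needed. This was observed in [1], [2] for $n\le9$.

**Proposition III.3.** *If $D\ge3$, then every parity-check matrix of $\mathcal C$ satisfies $\mathsf w^{\min}_{\rm AWGNC}(H)\ge3$. Hence $\rho_{\rm AWGNC}(\mathcal C)=r$ when $D=3$.*

*Proof.* For a sorted nonzero pseudocodeword $x$ we have
$$
S^2-3Q=2\sum_jx_j(T_j-x_j). \tag{4}
$$
Let $\ell$ be the first index with $x_\ell>T_\ell$. It exists because the last nonzero coordinate has this property. The first column of $H$ is nonzero, so (1) gives $\ell\ge2$.

Columns $\ell-1$ and $\ell$ differ, so the support of some row contains exactly one of these two indices. Let $j$ be the least index in that support. By (1) we have $j\ne\ell$, and so $j<\ell$. The row omits an index greater than $j$ whose value is at least $x_\ell$. Therefore $x_j\le T_j-x_\ell$.

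The terms of (4) with index below $\ell$ are nonnegative, and the $j$th contributes at least $2x_\ell^2$. The remaining terms contribute
$$
(x_\ell+T_\ell)^2-3\sum_{i\ge\ell}x_i^2
\ \ge\ (x_\ell+T_\ell)^2-3x_\ell^2-3T_\ell^2
=-2x_\ell^2+2T_\ell(x_\ell-T_\ell).
$$
This is at least $-2x_\ell^2$, so $S^2\ge3Q$. $\blacksquare$

## IV. Upper Bounds on the Pseudoredundancy

### A. Below the Critical Distances

For $D\le7$, Lemma III.1 leaves room to replace the fraction $1/2$ by $4/7$. We can then choose the rows at random, as was done for the stopping redundancy in [7], [8].

**Theorem IV.1.** *Let $3\le D\le7$ and*
$$
m=\max\bigl\{r,\ \lceil 50\cdot2^D(D\ln n+2)\rceil\bigr\}.
$$
*Then $\rho_{\rm AWGNC}(\mathcal C)\le m$. If $D=3$, then also $\rho_{\rm BSC}(\mathcal C)\le m$.*

*Proof.* Choose $m$ rows independently and uniformly from $\mathcal C^\perp$. They span $\mathcal C^\perp$ with probability at least $\prod_{j\ge1}(1-2^{-j})>1/4$.

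Let $\sigma$ be a tuple of length $D-1$. Call $i\notin\sigma$ a *completion* of $\sigma$ if $\sigma\cup\{i\}$ is the support of a codeword. There is at most one completion, since two would give a codeword of weight $2$.

Suppose that $i\notin\sigma$ is not a completion. Put $\xi(h)=4-7h_i$ if $h$ isolates $\sigma$, and $\xi(h)=0$ otherwise. The bits on $\sigma\cup\{i\}$ are independent, so $\xi$ takes each of the values $4$ and $-3$ with probability $2^{-D}$. Hence
$$
\mathbb E\,e^{-\xi/25}=1-2^{-D}\bigl(2-e^{-4/25}-e^{3/25}\bigr)\le1-\frac{2^{-D}}{50}.
$$
By Markov's inequality, the sum of $\xi$ over the rows is nonpositive with probability at most $\eta=\exp(-2^{-D}m/50)$. The probability that no row isolates $\sigma$ is $(1-2^{1-D})^m\le\eta$.

There are at most $n^D$ events of these two kinds, and $n^D\eta\le e^{-2}<1/4$. So there is a parity-check matrix for which none occurs. In this matrix every $\sigma$ is isolated by some row. Moreover, each $i\notin\sigma$ that is not a completion lies in at most a fraction $4/7$ of the rows isolating $\sigma$.

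Let $x$ be a sorted nonzero pseudocodeword. Average (1), with $\ell=1$, over the rows isolating $(1,\dots,D-1)$. A completion has value at most $x_D$, so
$$
x_1\le\tfrac37x_D+\tfrac47T_{D-1}=x_D+\tfrac47T_D. \tag{5}
$$
With $y=x_D$ we obtain
$$
\sum_i\min\{x_i,y\}=Dy+T_D\ge Dy+\tfrac74(x_1-y).
$$
Lemma III.1 now gives $\mathsf w_{\rm AWGNC}(x)\ge D$. If $D=3$, then (5) also gives $x_1\le T_2$, and (2) applies. $\blacksquare$

In these cases no redundant row is needed once $r$ exceeds a constant multiple of $\log n$. Since $D\ge3$ implies $n<2^r$, the bound is always $O(r)$.

### B. At the Critical Distances

Here the argument requires the fraction $1/2$ exactly. We first obtain it from small subcodes of the dual code.

**Lemma IV.2.** *Every code with $D\ge3$ has a halving parity-check matrix with at most $r+2^{D+1}n\lceil D\log n\rceil$ rows.*

*Proof.* Put $s=\lceil\log n\rceil+D$, and let $A$ be an $s\times n$ matrix whose rows are independent uniform dual codewords. The sum of any nonempty set of at most $D-1$ columns of $A$ is uniform in $\mathbb F_2^s$.

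Say that $A$ *serves* a tuple $\sigma$ of length $D-2$ if, for every $i\notin\sigma$, the columns indexed by $\sigma\cup\{i\}$ are linearly independent. This fails with probability at most $n2^{D-1-s}\le1/2$. If $A$ serves $\sigma$, then a uniform word of its row space, conditioned on isolating $\sigma$, has $\Pr[h_i=1]=1/2$ for all $i\notin\sigma$.

Take $\lceil D\log n\rceil$ independent matrices $A$. The probability that some tuple is served by none of them is at most $n^{D-2}n^{-D}<1$. For a successful choice, list all words of their row spaces together with a basis of $\mathcal C^\perp$. $\blacksquare$

For $D\ge5$ the logarithm can be removed. We use the fourth moment method [15] and the $\varepsilon$-net theorem of Haussler and Welzl [13], with the size bound of [14].

**Proposition IV.3** ([13], [14])**.** *There is an absolute constant $c_0$ with the following property. For every finite $X\subset\mathbb R^n$ and $0<\varepsilon\le1/2$, some subset of $X$ of size at most $c_0(n/\varepsilon)\log(1/\varepsilon)$ meets every closed half-space that contains at least $\varepsilon|X|$ points of $X$.*

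**Lemma IV.4.** *For fixed $D\ge5$, every code of minimum distance $D$ has a halving parity-check matrix with $O(n)$ rows.*

*Proof.* Fix $\sigma=(i_1,\dots,i_{D-2})$ and $z$ as in Definition III.1. Let $P$ be the affine space of dual codewords isolating $\sigma$. It has density $2^{2-D}$ in $\mathcal C^\perp$. Put
$$
Z(h)=\sum_{i\notin\sigma}z_i(-1)^{h_i},
$$
so that (3) is the condition $Z(h)\ge0$.

On $P$, each function $(-1)^{h_i}$ with $i\notin\sigma$ has mean zero. Any two of them are orthogonal or equal up to sign, because an affine function on $P$ is balanced or constant. Choose a set $R$ with one index from each class of functions that are equal up to sign. On $P$, the function $Z$ then agrees with $Z'=\sum_{i\in R}z_i'(-1)^{h_i}$ for suitable real $z_i'$. Thus
$$
\mathbb E_PZ=0,\qquad \mathbb E_PZ^2=v:=\sum_{i\in R}(z_i')^2 .
$$
On all of $\mathcal C^\perp$ the bits are $4$-wise independent, so $\mathbb E(Z')^4\le3v^2$. It follows that $\mathbb E_PZ^4\le Kv^2$, where $K=3\cdot2^{D-2}$.

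If $v>0$, the inequalities of Hölder and Cauchy–Schwarz give
$$
\sqrt{v/K}\le\frac{(\mathbb E_PZ^2)^{3/2}}{(\mathbb E_PZ^4)^{1/2}}\le\mathbb E_P|Z|
=2\,\mathbb E_P\max\{Z,0\}\le2\sqrt{v\,{\Pr}_P[Z\ge0]} .
$$
Hence $\Pr_P[Z\ge0]\ge1/(4K)$, and this also holds when $v=0$. The words that isolate $\sigma$ and satisfy (3) therefore have density at least $4^{-D}$ in $\mathcal C^\perp$.

Regard $\mathcal C^\perp$ as a subset of $\mathbb R^n$. For any $W>\sum_iz_i$, these words are exactly its points in the half-space
$$
\sum_{i\notin\sigma}z_ih_i+W\bigl(1-h_{i_1}+h_{i_2}+\dots+h_{i_{D-2}}\bigr)\le\frac12\sum_{i\notin\sigma}z_i .
$$
Proposition IV.3, with $\varepsilon=4^{-D}$, gives a set of $O(n)$ dual codewords that meets this half-space for all $\sigma$ and $z$. It remains to append a basis of $\mathcal C^\perp$. $\blacksquare$

Lemmas III.2, IV.2 and IV.4 together give the following theorem.

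**Theorem IV.5.** *For every binary linear $[n,k,D]$ code:*

- *if $D=8$, then $\rho_{\rm AWGNC}(\mathcal C)=O(n)$;*
- *if $D=5$, then $\rho_{\rm BSC}(\mathcal C)=O(n)$;*
- *if $D=4$, then $\rho_{\rm BSC}(\mathcal C)=O(n\log n)$;*
- *if $D=3$, then $\rho_{\text{max-frac}}(\mathcal C)=O(n\log n)$.*

## V. Lower Bounds on the Pseudoredundancy

We now construct codes with $r=O(\log n)$ that have the following property. Given any set of $O(n/\log^3n)$ nonzero dual codewords, with a small enough implied constant, the coordinates can be weighted so that each of these words carries more than half of the total weight. By duality, this is a statement about the signs of functions with few Fourier coefficients.

For $u,b\in\mathbb F_2^r$ put $\chi_u(b)=(-1)^{u\cdot b}$. For an integer $1\le M\le2^r$, let $\mathcal F_M$ be the set of real functions
$$
f=\sum_{u\ne0}\lambda_u\chi_u
$$
with at most $M$ nonzero coefficients and with $\mathbb E|f|=1$, the mean being taken over $\mathbb F_2^r$. Such a function has $\mathbb Ef=0$ and $|\lambda_u|\le1$, and hence $\|f\|_\infty\le M$.

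The next estimate uses Maurey's sampling argument, as in Rudelson and Vershynin [16]. Bounds of this kind underlie the discretization theorems of Dai and Temlyakov [17]. We include a proof of the form that we need.

**Lemma V.1.** *For $t>0$, let $N(t)$ be the least number of closed sup-norm balls of radius $t$, with arbitrary centres, that cover $\mathcal F_M$. Then $\ln N(t)\le260Mr^2/t$.*

*Proof.* We have $N(t)=1$ for $t\ge M$. By summing a geometric series, it suffices to show that for $t<M$,
$$
\ln N(t)\le\ln N(2t)+130Mr^2/t. \tag{6}
$$

Take a ball of radius $2t$ that meets $\mathcal F_M$, and fix $f_0\in\mathcal F_M$ in it. For any other $f\in\mathcal F_M$ in the ball, $g=f-f_0$ satisfies $\|g\|_\infty\le4t$ and $\mathbb E|g|\le2$. Hence $\mathbb Eg^2\le8t$. The function $g$ has at most $2M$ nonzero Fourier coefficients. By Parseval's identity and the Cauchy–Schwarz inequality, their absolute values sum to at most $\Lambda=4\sqrt{Mt}$.

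Thus $g$ is the expectation of a random function drawn from $\{0\}\cup\{\pm\Lambda\chi_u:u\in\mathbb F_2^r\}$. Take the average of
$$
L=\lceil32M(r+1)/t\rceil\le65Mr/t
$$
independent copies. By Hoeffding's inequality, at any one point this average differs from $g$ by more than $t$ with probability at most
$$
2\exp\bigl(-Lt^2/(2\Lambda^2)\bigr)\le2e^{-(r+1)}<2^{-r}.
$$
So some such average is within $t$ of $g$ at every point. There are at most $(2^{r+1}+1)^L\le e^{2rL}$ possible averages, which proves (6). $\blacksquare$

**Lemma V.2.** *Choose $q\ge3200(r+2)r^2M$ points of $\mathbb F_2^r$ independently and uniformly. With probability at least $0.99$, every $f\in\mathcal F_M$ is negative at one of these points.*

*Proof.* Put $J=r+2$, and consider the $J$ levels $\tau=\frac14,\frac12,\dots,2^{r-1}$. For $f\in\mathcal F_M$ we have $f\ge-2^r$, and so
$$
\max\{-f,0\}\le\frac14+\sum_\tau\tau\,\mathbf 1[f\le-\tau].
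$$
The left side has mean $1/2$. Hence some level satisfies
$$
\Pr[f\le-\tau]\ge\frac1{4J\tau}, \tag{7}
$$
and necessarily $\tau\le M$.

For each level $\tau\le M$, fix a cover of $\mathcal F_M$ by $N(\tau/3)$ balls of radius $\tau/3$. To a centre $g$ assign the set
$$
A_{\tau,g}=\{b:g(b)\le-2\tau/3\}.
$$
Suppose that $f$ satisfies (7) and lies in the ball around $g$. Then $A_{\tau,g}$ has density at least $1/(4J\tau)$, and $f\le-\tau/3$ on it.

It therefore suffices that the random points meet every set $A_{\tau,g}$ of density at least $1/(4J\tau)$. By Lemma V.1, this fails with probability at most
$$
\sum_{\tau\le M}\exp\Bigl(\frac{780Mr^2}{\tau}-\frac q{4J\tau}\Bigr)\le(r+2)\,e^{-20r^2}<0.01. \qquad\blacksquare
$$

**Theorem V.3.** *For every $D\ge3$ there is a constant $c>0$ such that, for all large $n$, some $[n,n-r,D]$ code has the following properties.*

1. *Its redundancy is $r=\lceil(D-1)\log n\rceil+1$, and its dual distance is at least $0.46n$.*
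2. *Every parity-check matrix $H$ of the code with at most $cn/\log^3n$ rows satisfies*
$$
\mathsf w^{\min}_{\rm AWGNC}(H)<8,\qquad \mathsf w^{\min}_{\rm BSC}(H)<4,\qquad \mathsf w^{\min}_{\text{max-frac}}(H)<3 .
$$

*Proof.* Choose $b_i\in\mathbb F_2^r$ independently and uniformly for $1\le i\le n$, $i\ne D$. Put $b_D=b_1+\dots+b_{D-1}$. Let $\mathcal C$ be the kernel of the matrix with columns $b_1,\dots,b_n$. Its dual codewords are the words $(u\cdot b_i)_i$ with $u\in\mathbb F_2^r$.

The sum of any nonempty set of at most $D-1$ columns is uniform. So with probability at least $1-n^{D-1}2^{-r}\ge1/2$, no such sum vanishes, and the minimum distance is exactly $D$. By Hoeffding's inequality, with probability at least $1-2^re^{-\Omega(n)}=1-o(1)$, every $u\ne0$ gives a word of weight at least $0.46n$. In that case the redundancy is exactly $r$.

Fix four disjoint sets $B_1,\dots,B_4\subset\{D+1,\dots,n\}$ of size $q=\lfloor(n-D)/4\rfloor$, and put
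$$
M=\Bigl\lfloor\frac q{3200(r+2)r^2}\Bigr\rfloor=\Omega(n/\log^3n).
$$
With probability at least $0.96$, the columns indexed by each $B_j$ satisfy the conclusion of Lemma V.2. For large $n$ we can fix a choice of columns for which all these events hold.

Let $H$ be a parity-check matrix of $\mathcal C$ with at most $M$ rows. We may discard zero rows and repeated rows. The remaining rows correspond to a set $V\subset\mathbb F_2^r\setminus\{0\}$ with $|V|\le M$. For each probability vector $\lambda$ on $V$, a positive multiple of $\sum_u\lambda_u\chi_u$ lies in $\mathcal F_M$. Therefore
$$
\max_\lambda\ \min_{i\in B_j}\ \sum_{u\in V}\lambda_u\chi_u(b_i)<0\qquad(j=1,\dots,4).
$$
By the minimax theorem, there is a probability vector $p^{(j)}$ supported on $B_j$ such that $\sum_ip^{(j)}_i\chi_u(b_i)<0$ for all $u\in V$. Equivalently, $\sum_ih_ip_i^{(j)}>1/2$ for every row $h$.

Put $z=\frac\theta2\bigl(p^{(1)}+\dots+p^{(4)}\bigr)$, where $\theta<1$ is sufficiently close to $1$. Then
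$$
\sum_iz_i=2\theta<2,\qquad \max_iz_i\le\frac12,\qquad \sum_ih_iz_i\ge1\ \text{ for every row }h .
$$
Also $z_1=z_2=0$. Let $e_1,e_2$ be the first two unit vectors. We claim that $z+e_1$ and $z+e_1+e_2$ are pseudocodewords. For a coordinate of value $1$, inequality (1) holds because the row has $z$-weight at least $1$. For any other coordinate $\ell$ in the support of a row $h$, it holds because
$$
z_\ell\le1-z_\ell\le\sum_{i\ne\ell}h_iz_i .
$$

The vector $z+e_1$ has max-fractional weight $1+2\theta<3$. The vector $z+e_1+e_2$ has $S<4$, $Q\ge2$ and $\Phi(2)=2>S/2$. Its AWGNC pseudoweight is therefore less than $8$, and its BSC pseudoweight is less than $4$. $\blacksquare$

At each critical distance, Theorem V.3 gives codes with $r=O(\log n)$ and $\rho=\Omega(n/\log^3n)$. Above the critical distances, the same codes have infinite pseudoredundancy.

**Proposition V.4.** *For large $n$, the code of Theorem V.3 has $\rho_{\rm AWGNC}=\infty$ if $D\ge9$, $\rho_{\rm BSC}=\infty$ if $D\ge6$, and $\rho_{\text{max-frac}}=\infty$ if $D\ge4$.*

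*Proof.* Let $d$ be the dual distance. Following [1, Sec. IV], give $s$ coordinates the value $1$ and all others the value $1/(d-1)$. Every nonzero row has weight at least $d$, so this vector satisfies (1) for every parity-check matrix. For large $n$ we have $d-1\ge0.45n$, and thus $S\le s+20/9$.

For $s=1$ the max-fractional weight is less than $4$. For $s=2$ the AWGNC pseudoweight is at most $(38/9)^2/2<9$. For $s=3$ we have $\Phi(3)=3>S/2$, so the BSC pseudoweight is less than $6$. $\blacksquare$

This completes the proof of Table I. To express the result in terms of $r$ alone, let $\rho^*(r,D)$ be the supremum of $\rho(\mathcal C)$ over all codes of minimum distance $D$ and redundancy at most $r$.

**Corollary V.5.** *Fix $D$ and one of the three pseudoweights, and let $r$ be large. Then $\rho^*(r,D)$ is $\Theta(r)$ below the critical distances, $2^{\Theta(r)}$ at them, and infinite above them. In particular, there are constants $c_1,c_2>0$ such that*
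$$
\rho^*_{\rm AWGNC}(r,7)=\Theta(r),\qquad 
c_1\frac{2^{r/7}}{r^3}\le\rho^*_{\rm AWGNC}(r,8)\le c_2\,2^{r/3},\qquad
\rho^*_{\rm AWGNC}(r,9)=\infty .
$$

*Proof.* Below the critical distances, the upper bound is Theorem IV.1, or [1] if $D\le2$. A repetition code padded with zero coordinates gives the lower bound $r$.

The other lower bounds follow from Theorem V.3 and Proposition V.4 with $n=\lfloor2^{(r-2)/(D-1)}\rfloor$. At a critical distance, Lemma III.2 gives $\rho^*\le2^r-1$. For $D=8$, the sphere-packing bound gives $n=O(2^{r/3})$, and Theorem IV.5 applies. $\blacksquare$

For the AWGNC and the BSC we do not determine the exact exponent in $r$. In terms of $n$, the upper and lower bounds differ by a factor $O(\log^3n)$, or $O(\log^4n)$ for the BSC with $D=4$.

## VI. Hamming and Golay Codes

### A. Hamming Codes

For the max-fractional weight, the worst case at the critical distance can be found exactly. The upper bound below is from [1], where its sharpness for $r=3$ was checked by computer.

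**Proposition VI.1.** *For $r\ge3$, the $[2^r-1,2^r-1-r,3]$ Hamming code has $\rho_{\text{max-frac}}=2^r-1$. Consequently $\rho^*_{\text{max-frac}}(r,3)=2^r-1$.*

*Proof.* Index the coordinates by the nonzero $b\in\mathbb F_2^r$. Suppose that $H$ omits the dual codeword $(u\cdot b)_b$ for some $u\ne0$. Choose $a$ with $u\cdot a=1$. Put $x_a=2^{r-2}$, put $x_b=1$ whenever $u\cdot b=0$, and let all other entries be zero.

The support of every other nonzero dual codeword contains exactly $2^{r-2}\ge2$ coordinates with $u\cdot b=0$. Hence $x$ satisfies (1). Its max-fractional weight is
$$
1+\frac{2^{r-1}-1}{2^{r-2}}<3 .
$$
So all $2^r-1$ nonzero dual codewords are needed. By Lemma III.2, the nonzero dual codewords suffice for every code with $D=3$. $\blacksquare$

By Proposition III.3 and Theorem IV.1, the same code has $\rho_{\rm AWGNC}=r$ and $\rho_{\rm BSC}=O(r)$. The bound $2^r-1$, proved in [1] for all three pseudoweights, is thus exact for one of them and exponentially too large for the other two.

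### B. Golay Codes

Lemma III.2 already shows that both Golay codes have finite AWGNC pseudoredundancy. This answers the question in [1, Sec. IV] and [3, Example 3.6]. In fact, the dual codewords of minimum weight suffice.

**Proposition VI.2.** *The $[24,12,8]$ extended Golay code has $\rho_{\rm AWGNC}\le759$. The $[23,12,7]$ Golay code has $\rho_{\rm AWGNC}\le506$.*

*Proof.* The extended code is self-dual and is spanned by its $759$ words of weight $8$, called octads. A set of $1,2,3,4$ or $5$ coordinates lies in exactly $253,77,21,5$ or $1$ octads, respectively [12]. We show that the octads form a halving matrix.

Let $\sigma=(i_1,\dots,i_6)$, and let $e\in\{0,1\}$ be the number of octads containing all its coordinates. By inclusion–exclusion, the number of octads isolating $\sigma$ is
$$
253-5\cdot77+10\cdot21-10\cdot5+5-e=33-e\ge32 .
$$
For $i\notin\sigma$, the number of these that contain $i$ is
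$$
77-5\cdot21+10\cdot5-10+a-a'=12+a-a' .
$$
Here $a'$ is the number of octads containing $\sigma\cup\{i\}$. The number $a$ counts those of the five $6$-subsets of $\sigma\cup\{i\}$ through $i_1$ and $i$ that lie in an octad.

Any two of these subsets share five coordinates, and their union is $\sigma\cup\{i\}$. So either $a\le1$ and $a'=0$, or $a=5$ and $a'=1$. Thus $i$ lies in at most $16$ of the at least $32$ isolating octads. The matrix is therefore halving, and Lemma III.2 applies.

For the code of length $23$, take the $759-253=506$ octads that avoid the punctured coordinate. They are the words of weight $8$ in the dual code. They span it, because it is an irreducible cyclic code. Given a tuple of length $5$, append the punctured coordinate and apply the count above. This shows that these $506$ rows also form a halving matrix. $\blacksquare$
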